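# Rayleigh quotient minimization can fail to have a small time step limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Feld, Aujol, Gilboa and Papadakis minimize a ratio $J/H$ of absolutely one-homogeneous functionals by discretizing a flow, which they prove to be well posed for $H=\|\cdot\|_\alpha$, $2\le\alpha<\infty$. We give two limits to this theory.

First, their Cheeger cut algorithms, run exactly and until stationarity, can have no limit as the time step $dt$ vanishes. We construct graphs on $N$ vertices for which, on an open set of edge weights and initial data, the time step acts as a random seed: as $1/dt$ varies, the output ranges over $2^{\Omega(N)}$ cuts with nearly the law of independent coin tosses. One of these cuts is optimal, but only an exponentially small proportion of the small time steps finds it.

Second, for each $\alpha\in[1,2)$ we construct a functional $J$ on $\mathbb R^6$, not a graph total variation, for which the flow is not unique and its Moreau-Yosida regularizations do not converge, on an open set of initial data.

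## 1 Introduction

Graph partitioning and nonlinear spectral analysis both lead to the problem

$$\min_u R(u):=\frac{J(u)}{H(u)},\tag{1.1}$$

with $J,H$ convex and absolutely one-homogeneous on $\mathbb R^N$. When $J$ vanishes exactly on the constants, (Feld, Aujol, Gilboa & Papadakis 2019) approach it through the flow

$$u_t=R(u)(q-\bar q)-p,\qquad q\in\partial H(u),\quad p\in\partial J(u),\tag{1.2}$$

where the bar denotes the mean. They obtain existence and uniqueness when $q$ is a locally Lipschitz function of $u$, which covers $H=\|\cdot\|_\alpha$ for $2\le\alpha<\infty$. For other $H$ they solve a Moreau-Yosida regularization of (1.2) and leave the passage to the limit open. Their main application, the Cheeger cut, has an $\ell^1$ denominator. There they find experimentally that the time step matters, and that a logarithmic variant of the scheme is quite insensitive to it.

One may hope that small time steps, or small regularization parameters, single out one trajectory from almost every initial datum. We show that both procedures can fail to do so.

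Earlier results on these algorithms concern the limit of many iterations. The inverse power method of (Hein & Bühler 2010) and the steepest descent method of (Bresson, Laurent, Uminsky & von Brecht 2012) were unified in (Jost, Setzer & Hein 2013), where cluster points are shown to be eigenvectors. Whole-sequence convergence for related fractional programs is proved under a Kurdyka-Łojasiewicz hypothesis in (Boţ, Dao & Li 2022), and counterexamples for a variable-smoothing method appear in (Tao 2026). For a Hilbert norm in the denominator, (Bungert & Burger 2022) identify Rayleigh quotient flows with rescaled gradient flows.

For general non-Lipschitz equations, Euler polygons are known to diverge in special examples (Coddington & Levinson 1955), and smoothing need not select a solution (Ciampa, Crippa & Spirito 2020, De Lellis & Giri 2022). The closest works in spirit are (Drivas & Mailybaev 2021, Drivas, Mailybaev & Raibekas 2024) on spontaneous stochasticity. There an open set of data reaches a singular point, and a periodic or chaotic attractor of a renormalized system makes the continuation ambiguous or random.

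For the Cheeger problem we cannot design a vector field. The algorithm is given, it decreases $R$, and only the graph and the datum may be chosen. We use instead the non-monotone behavior of total variation denoising on graphs, other instances of which are given in (Kirisits, Scherzer & Setterqvist 2019). Two groups of vertices collide at the median. The signs produced by the step containing the collision depend on how much of that step remains after the collision. This fraction keeps oscillating as $dt\to0$.

### 1.1 Main contributions and plan of paper

Throughout, inner problems are solved exactly and no stopping tolerance is used. Our results are:

1. For $r\ge1$ and $M\ge14r$ we construct a graph with $N=4M+10r$ vertices on which small time steps select among $2^r$ calibrable sets, with frequencies arbitrarily close to those of $r$ independent biased coins (Theorem 4.1). One set is the optimal Cheeger cut, and the others are worse by a factor above $N/(12r)$. This holds on an open set of weights and initial data, for every choice of subgradients, for both Cheeger algorithms of (Feld et al. 2019) and for that of (Bresson et al. 2012).
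2. On one weighted graph with 66 vertices, the sets of initial data from which a given time step finds the optimum form a class of infinite VC dimension (Corollary 4.1).
3. On the open set of point 1, the time-continuous Cheeger flow has at least $2^r$ solutions (Corollary 5.1).
4. For each $\alpha\in[1,2)$ and a suitable $J$, uniqueness for (1.2) and convergence of the regularized flows both fail on an open set of data (Theorem 5.1). The exponent 2 in (Feld et al. 2019, Corollary 1) is therefore sharp, even if a null set of data is discarded.

Section 2 collects estimates on the scheme. Section 3 introduces the graph and computes a collision, and Section 4 proves the main theorem. Section 5 treats continuous time. The inequalities on cuts are checked in the appendix.

### 1.2 Mathematical notations and setting

**Graph functionals.** Let $V$ be the vertex set of a connected graph with positive edge weights $w_{ij}$ and $|V|=N=2n$. We write $w(X,Y)$ for the total weight between disjoint sets, $\operatorname{cut}(X)=w(X,X^c)$, and

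$$J(u)=\sum_{\{i,j\}}w_{ij}|u_i-u_j|,\qquad H(u)=\|u-\operatorname{med}u\|_1,\qquad \|u\|_m=\|u-\operatorname{med}u\|_2 .$$

The median may be the lower one, the upper one or their average. Counting each edge twice in $J$ would at most rescale $dt$. The Cheeger ratio of $X$ is $\operatorname{cut}(X)/\min(|X|,|X^c|)$.

A *bisection* is a set $S$ with $|S|=n$, and $q_S=\mathbf 1_S-\mathbf 1_{S^c}$. A function $u$ *separates* $S$ if $\min_Su>\max_{S^c}u$. We write $\operatorname{osc}u=\max u-\min u$.

**The scheme.** A *run* from a nonconstant $u_0$ is any sequence satisfying

$$u_{k+1}=u_k+\tau_k(R_kq_k-p_{k+1}),\qquad q_k\in\partial H(u_k),\quad p_{k+1}\in\partial J(u_{k+1}),\tag{1.3}$$

where $R_k=R(u_k)$, $\tau_k=dt\,\rho(u_k)$, and $\rho(u)$ is one of

$$\|u\|_m,\qquad \|u\|_m^2/J(u),\qquad \|u\|_m^2/H(u),\qquad \|u\|_m/R(u).\tag{1.4}$$

We put $t_k=\sum_{i<k}\tau_i$. By homogeneity, the normalized iterates $(u_k-\operatorname{med}u_k)/\|u_k\|_m$ are, respectively, those of Algorithm 2.A and Algorithm 2.B of (Feld et al. 2019), of the semi-implicit gradient descent on $R$, and of the method of (Bresson et al. 2012).

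A run *ends at* $S$ if it is eventually equal to a fixed function $aq_S+b$ with $a>0$. Every nontrivial thresholding then returns the cut $(S,S^c)$.

**Properties 1.1.** *The following facts are standard. The constants are locally uniform in the weights.*

1. *$p\in\partial J(u)$ if and only if $p_i=\sum_jw_{ij}z_{ij}$, with $z_{ij}=-z_{ji}\in[-1,1]$ and $z_{ij}=1$ when $u_i>u_j$.*
2. *With $X_t=\{u>t\}$, the co-area formulas $J(u)=\int\operatorname{cut}(X_t)\,dt$ and $H(u)=\int\min(|X_t|,|X_t^c|)\,dt$ hold.*
3. *Each $q\in\partial H(u)$ has zero mean and $\|q\|_\infty\le1$. If $u$ separates $S$, then $\partial H(u)=\{q_S\}$.*
4. *The subgradients and $R$ are bounded. Off the constants, $R$ and $\rho$ are locally Lipschitz and positively homogeneous of degrees $0$ and $1$, and $\rho(u)$ is comparable to $\|u-\bar u\|_2$.*
5. *For $\tau>0$, the equation $f\in v+\tau\partial J(v)$ has a unique solution $v$, which is a 1-Lipschitz function of $f$ in $\ell^2$. The same holds for any subgraph.*

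**Definition 1** (Strictly calibrable bisection). *Let $\lambda_S=\operatorname{cut}(S)/n$. The bisection $S$ is strictly calibrable if $\operatorname{cut}(X)>\lambda_S|X|$ for every nonempty proper subset $X$ of $S$ or of $S^c$.*

## 2 Properties of the scheme

The first lemma is essentially contained in (Feld et al. 2019).

**Lemma 2.1** (Monotonicity and size). *Along a run, $R_k$ is nonincreasing, the mean is constant and $\tau_k\ge\tau_0/C$. There is $c_0>0$ such that, whenever $\tau_0t_k\le c_0\|u_0-\bar u_0\|_2^2$,*

$$\|u_k-\bar u_0\|_2\le2\|u_0-\bar u_0\|_2\qquad\text{and}\qquad\tau_k\le C\tau_0.$$

*Proof.* The subgradients have zero mean, so the mean is constant. Moreover

$$\langle u_{k+1}-u_k,u_k\rangle=\tau_k\big(J(u_k)-\langle p_{k+1},u_k\rangle\big)\in[0,C\tau_k^2],$$

because $J(u_{k+1})=\langle p_{k+1},u_{k+1}\rangle$ and $u_{k+1}-u_k=O(\tau_k)$. Hence $\|u_k-\bar u_0\|_2^2$ is nondecreasing and grows by at most $C\tau_k^2$ in step $k$. The bounds follow by induction from point 4 of Properties 1.1.

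Finally, $u_{k+1}$ minimizes $\|v-u_k\|_2^2/(2\tau_k)-R_k\langle q_k,v\rangle+J(v)$, which vanishes at $v=u_k$. Thus $J(u_{k+1})\le R_k\langle q_k,u_{k+1}\rangle\le R_kH(u_{k+1})$. □

**Lemma 2.2** (Lowest level). *Suppose that $q_k=1$ on $X$, and let $Y\subset X$ be the set where $u_{k+1}$ attains its minimum over $X$. Then*

$$\min_Xu_{k+1}\ge\min_Xu_k+\tau_k\Big(R_k-\frac{\operatorname{cut}(X)-\operatorname{cut}(X\setminus Y)}{|Y|}\Big).$$

*The symmetric statement holds for the maximum over a set where $q_k=-1$.*

*Proof.* The sum of $p_{k+1}$ over $Y$ is at most $w(Y,X^c)-w(Y,X\setminus Y)$, which equals $\operatorname{cut}(X)-\operatorname{cut}(X\setminus Y)$. Now average (1.3) over $Y$. □

**Lemma 2.3** (Cohesion). *On a complete graph with all weights at least $\kappa$, let $v=u+\tau(f-p)$ with $p\in\partial J(v)$ and $\operatorname{osc}f\le\kappa$. Then $\operatorname{osc}v\le(\operatorname{osc}u-\kappa\tau)^+$.*

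*Proof.* Suppose that $v$ is not constant. The mean of $p$ is at least $\kappa$ on the set where $v$ is maximal, and at most $-\kappa$ on the set where $v$ is minimal. Averaging over these two sets gives $\operatorname{osc}v\le\operatorname{osc}u+\tau(\kappa-2\kappa)$. □

The next statement is close to the description of local minimizers in (Bresson et al. 2012).

**Proposition 2.1** (Trapping). *If $S$ is strictly calibrable and $u_k$ separates $S$, then the run ends at $S$. It is stationary at every index $l$ with $t_l-t_k\ge C\operatorname{osc}u_k$.*

*Proof.* Each level set of $u_k$ is a subset of $S$ or the complement of a subset of $S^c$. The co-area formulas give $R_k\ge\lambda_S$. By Lemma 2.2, the minimum over $S$ does not decrease and the maximum over $S^c$ does not increase. Hence all later iterates separate $S$.

Choose $\gamma>0$ such that $\operatorname{cut}(X)\ge(\lambda_S+\gamma)|X|$ for the sets in Definition 1. If $u_{k+1}$ is not constant on $S$, its maximum is attained on such a set $X$, and the sum of $p_{k+1}$ over $X$ is $\operatorname{cut}(X)$. The maximum therefore increases by at most $\tau_k(R_k-\lambda_S-\gamma)$. The minimum over $S$ increases by at least $\tau_k(R_k-\lambda_S)$.

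So the oscillation on $S$ decreases at rate at least $\gamma$ until it vanishes, and likewise on $S^c$. From then on $R_l=\lambda_S$, and summing (1.3) over $S$ and over $S^c$ gives $u_{l+1}=u_l$. □

In particular $\lambda_Sq_S\in\partial J(q_S)$, so $q_S$ is a calibrable set in the sense of (Feld et al. 2019).

## 3 Switches and calibrable sets

### 3.1 The graph

Fix integers $r\ge1$ and $M\ge14r$, and set

$$n=2M+5r,\qquad g=\frac{24r-12}{n},\qquad \lambda=8+\frac{28r}{M},\qquad c=16-\lambda .$$

Thus $0<g<1$, $8<\lambda\le10$ and $6\le c<8$. We describe *reference weights*, which depend on a small $\kappa>0$.

**Blocks.** There are four cliques $P,P',Q,Q'$, each with $M$ numbered vertices and edge weights $10N$. Vertices with the same number are joined:

- with weight $8$, between $P$ and $Q'$ and between $Q$ and $P'$;
- with weight $g$, between $P$ and $P'$ and between $Q$ and $Q'$.

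**Switches.** There are $r$ switches $\Gamma_1,\dots,\Gamma_r$. Each consists of two paths $x_1\cdots x_5$ and $y_1\cdots y_5$, both with successive edge weights $1,5,5,1$. Each of these vertices is also joined to the first vertex of $P$ or $Q$, as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $x_i$ is joined to | $P$ | $Q$ | $P$ | $Q$ | $P$ |
| $y_i$ is joined to | $Q$ | $P$ | $Q$ | $P$ | $Q$ |
| weight | 15 | 10 | 6 | 10 | 15 |

So far every switch vertex has weighted degree 16. Let $A_j$ be the five vertices of $\Gamma_j$ joined to $Q$, and $B_j$ the five joined to $P$. Every path edge joins $A_j$ to $B_j$. We finally add a clique with edge weights $\kappa$ on each $A_j$ and on each $B_j$.

The involution $\iota$ that exchanges $P\leftrightarrow Q$, $P'\leftrightarrow Q'$ and $x_i\leftrightarrow y_i$ preserves the reference weights.

The two *states* of $\Gamma_j$ are

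$$U_j^0=\{x_1,x_2,x_3,x_4,x_5\},\qquad U_j^1=\{x_1,y_2,y_3,y_4,x_5\}.$$

For $\sigma\in\{0,1\}^r$ define

$$S_\sigma=P\cup P'\cup\bigcup_jU_j^{\sigma_j},\qquad Z=P\cup\bigcup_jU_j^1,\qquad S^*=Z\cup Q'.$$

With $\mathbf 1=(1,\dots,1)$ we have $S_{\mathbf 1}=Z\cup P'$. The sets $S_\sigma$ and $S^*$ are bisections, and $\iota$ maps each of them to its complement.

**Lemma 3.1** (Cuts). *For all sufficiently small $\kappa$, the reference weights satisfy the following statements and their images under $\iota$.*

1. *If $U$ is a state of a switch and $\emptyset\ne Y\subset U$, then $\operatorname{cut}(P\cup U)-\operatorname{cut}((P\cup U)\setminus Y)<7|Y|$.*
2. *If $\sigma\ne\mathbf 1$, then $S_\sigma$ is strictly calibrable and $\operatorname{cut}(S_\sigma)>7n$.*
3. *$S^*$ defines the unique optimal Cheeger cut. It is strictly calibrable and $\operatorname{cut}(S^*)<40r$.*
4. *Let $\mu=\operatorname{cut}(Z)/|Z|$ and $\mu'=(\operatorname{cut}(S_{\mathbf 1})-\operatorname{cut}(Z))/M$. Then $\mu<\mu'$, and $\operatorname{cut}(X)\ge\mu|X|$ for all $X\subset S_{\mathbf 1}$.*

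The proof is in Appendix A. Points 1–3 amount to finitely many strict inequalities, so they also hold for all nearby weights.

### 3.2 The collision step

Initially $A_j$ will lie above $B_j$, and the two groups will approach each other. After rescaling, the step in which they meet is described by

$$\xi_b=s-\sum_af_{ab}\quad(b\in B_j),\qquad \xi_a=-s+\sum_bf_{ab}\quad(a\in A_j).\tag{3.1}$$

The sums run over path edges, and $f_{ab}=w_{ab}(1-z_{ab})$, with $z$ associated to $\xi$ as in Properties 1.1. Thus $f_{ab}\in[0,2w_{ab}]$, with $f_{ab}=0$ if $\xi_a>\xi_b$ and $f_{ab}=2w_{ab}$ if $\xi_a<\xi_b$. The parameter $s$ measures the overshoot. Point 5 of Properties 1.1 applies to (3.1).

**Lemma 3.2** (Collision). *For $0<s\le8$, the solution of (3.1) satisfies $\xi(y_i)=-\xi(x_i)$ and*

$$\xi(x_1)=\xi(x_5)=\max\Big(\frac s5,\,s-2\Big),\qquad \xi(x_2)=\xi(x_3)=\xi(x_4)=\min\Big(\frac s5,\,\frac{4-s}3\Big).$$

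*Hence $\{\xi>0\}=U_j^0$ for $s<4$, and $\{\xi>0\}=U_j^1$ for $s>4$.*

*Proof.* For $s\le5/2$, take $f=4s/5\le2$ on the edges of weight 1, and $f=2s/5$ on those of weight 5. Then $\xi=s/5$ on the whole $x$-path.

For $s\ge5/2$, take $f=2$ on the edges of weight 1, and $f=(2s-2)/3\in[0,10]$ on the others. This gives the values $s-2$ and $(4-s)/3$. The choice is admissible because $s-2\ge(4-s)/3$. The $y$-path is symmetric. □

## 4 Cheeger cut minimization with small time steps

Set

$$\pi_0=\frac4c=\frac{M}{2M-7r},\qquad \pi_1=1-\pi_0\in\Big[\frac13,\frac12\Big).$$

Given $\varepsilon\in(0,1)$, let $\beta=\varepsilon/(24r)$, choose an integer $\Lambda\ge12r/\varepsilon$, and put $T_j=\Lambda^{j-1}$. Fix $\kappa\le\beta/20$ as in Lemma 3.1. In this section, $C$ and the constants in $O(\cdot)$ depend only on these choices.

Let $D$ be sufficiently large, and put $\delta=D^{-2}$ and $e=\mathbf 1_{P\cup P'}-\mathbf 1_{Q\cup Q'}$. Let $\mathcal O$ be the open set of pairs $(w,u_0)$ such that each edge weight differs from its reference value by less than $\delta$, and

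$$\Big\|u_0-De-c\sum_jT_j(\mathbf 1_{A_j}-\mathbf 1_{B_j})\Big\|_\infty<\delta.\tag{4.1}$$

Fix such a pair. We parametrize the time step by $h=\tau_0=dt\,\rho(u_0)$ and $\nu=1/h$, and we assume $\nu\ge D^2$. Lemma 2.1 gives

$$\|u_k-\bar u_0\|_2\le CD\quad\text{and}\quad\tau_k\le Ch\qquad\text{for }t_k\le D^2.\tag{4.2}$$

For the reference weights, $J(e)=32M+112r$ and $H(e)=4M$, so $R(e)=\lambda$. As long as $t_k\le T_r+2$, the iterates stay in a ball $\mathcal B$ of radius $C$ around $De$. By homogeneity,

$$R=\lambda+O(1/D),\qquad \rho/\rho(u_0)=1+O(1/D)\qquad\text{on }\mathcal B,\tag{4.3}$$

and both functions have Lipschitz constant $O(1/D)$ there. In particular $8\le R\le11$ on $\mathcal B$. On this ball, $P\cup P'$ lies above all switch vertices and $Q\cup Q'$ lies below them.

On a block, the terms of $R_kq_k-p_{k+1}$ that do not come from its own clique are bounded by $21+56r\le2N$ for all $k$. By Lemma 2.3, $u_k$ is constant on each block whenever $t_k\ge1/4$.

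### 4.1 Phases of the collisions

Let $a_j=16+O(\delta)$ be the mean degree of the vertices of $\Gamma_j$, not counting clique edges. Let $d_0^j$ be half the difference between the means of $u_0$ on $A_j$ and on $B_j$. For any run, define

$$d^j_{k+1}=d^j_k-\tau_k(a_j-R_k),\qquad \Phi_k^j=-\nu d_k^j/c .$$

Then

$$\Phi^j_{k+1}-\Phi^j_k=\omega_j(u_k),\qquad \omega_j(u):=\frac{\rho(u)(a_j-R(u))}{c\,\rho(u_0)}.\tag{4.4}$$

On $\mathcal B$ we have $\omega_j=1+O(1/D)$, with Lipschitz constant $O(1/D)$.

Let $k_j$ be the first index with $\Phi^j_{k}\ge0$. We call $\theta_j=\Phi^j_{k_j}$ the *$j$-th phase* of the run. By (4.3) and (4.4),

$$t_{k_j}=T_j+O(1/D),\qquad 0\le\theta_j\le1+O(1/D).$$

Put $I_0=[\beta,\pi_0-\beta]$ and $I_1=[\pi_0+\beta,1-\beta]$.

**Proposition 4.1** (The phases set the switches). *Let $0\le l\le r$, and suppose that $\theta_j\in I_{\sigma_j}$ for $j\le l$. Then $u_k$ separates*

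$$P\cup P'\cup\bigcup_{j:\,k_j\le k}U_j^{\sigma_j}\cup\bigcup_{j:\,k_j>k}A_j\tag{4.5}$$

*for all $k<k_{l+1}$ if $l<r$, and for all $k$ with $t_k\le T_r+2$ if $l=r$. In the latter case, when $T_r+1\le t_k\le T_r+2$, we have $u_k\ge1/2$ on $S_\sigma$ and $u_k\le-1/2$ on $S_\sigma^c$.*

*Proof.* We use induction on $k$. By the induction hypothesis, each $q_i$ with $i<k$ is the sign function of the corresponding set (4.5). The edges from a switch to $P$ and $Q$ have known signs. The restriction of (1.3) to a switch is therefore a closed equation with a unique solution, and we can study each switch separately.

*Before the collision.* For $i\le\min(k,k_j-1)$, consider the auxiliary sequence on $\Gamma_j$ obtained by freezing $z_{ab}=1$ on all path edges. It solves one equation on the clique $A_j$, with force $R_i-16+O(\delta)$, and one on the clique $B_j$, with force $16-R_i+O(\delta)$.

By Lemma 2.3, its oscillation on each clique is at most $2\delta$, and is zero once $t_i\ge1/4$. Its means on $A_j$ and $B_j$ are $m_i^j+d_i^j$ and $m_i^j-d_i^j$, for some $m_i^j=O(\delta)$. We have $d_i^j\ge1$ when $t_i\le1/4$, and $d^j_i>0$ when $i<k_j$. So $A_j$ stays strictly above $B_j$. The auxiliary sequence thus solves the true equation and coincides with the run.

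*The collision.* Suppose that $k\ge k_j$. Put $i=k_j-1$, $m=m_i^j$ and $\xi=(u_{k_j}-m)/\tau_i$. On $\Gamma_j$, equation (1.3) becomes (3.1) with

$$s=-d^j_{k_j}/\tau_i=c\theta_j+O(1/D),$$

up to an error of at most $4\kappa+O(\delta)$ at each vertex. Hence $\xi$ lies within $13\kappa+O(1/D)<\beta$ of the solution of (3.1) for $s=c\theta_j$.

The number $c\theta_j$ is at distance at least $6\beta$ from $0$ and from $4$. By Lemma 3.2, all entries of that solution exceed $\beta$ in absolute value. It follows that $u_{k_j}>m$ on $U:=U_j^{\sigma_j}$ and $u_{k_j}<m$ on $\iota U$.

*After the collision.* Apply Lemma 2.2 to $P\cup U$. The minimum is attained only in $U$, and $R\ge8$. Point 1 of Lemma 3.1 and its mirror image give

$$u_k>m+(t_k-t_{k_j})\ \text{ on }U,\qquad u_k<m-(t_k-t_{k_j})\ \text{ on }\iota U.\tag{4.6}$$

Consequently, each switch with $|t_k-T_j|\ge1/2$ has its five upper vertices above $1/4$ and its five lower vertices below $-1/4$. There is at most one other switch. Its upper and lower vertices lie strictly on opposite sides of a level of size $O(\delta)$. Thus $u_k$ separates (4.5). The last assertion follows from (4.6). □

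**Proposition 4.2** (The phases rotate). *Consider two runs from $(w,u_0)$ with parameters $\nu,\nu'\ge D^2$ and $|\nu-\nu'|\le1$. Suppose that $\theta_i,\theta_i'\in I_{\sigma_i}$ for $i<j$. Then $|k_j-k_j'|\le C$ and*

$$\theta_j-\theta_j'=(k_j-k_j')-(\nu-\nu')T_j+O(1/D).$$

*Proof.* We use induction on $j$, and may assume $k_j'\le k_j$. By Proposition 4.1 and the induction hypothesis, $q_k\ne q_k'$ for at most $C$ indices $k<k_j'$.

Let $E_k=\|u_k-u_k'\|_2$. Since $|h-h'|\le Ch^2$, we have $|\tau_k-\tau_k'|\le Ch^2+ChE_k$. Also $|R_k-R_k'|\le CE_k$. Write the second run as

$$u'_{k+1}+\tau_kp'_{k+1}=u_k'+\tau_k'R_k'q_k'+(\tau_k-\tau_k')p'_{k+1}.$$

Point 5 of Properties 1.1 yields

$$E_{k+1}\le(1+Ch)E_k+Ch^2+Ch\,\mathbf 1_{\{q_k\ne q'_k\}}.$$

As $E_0=0$ and $k_j'\le C/h$, we obtain $E_k\le Ch$ for $k\le k_j'$.

Hence $|\omega_j(u_k)-\omega_j(u_k')|\le Ch/D$, and these differences sum to $O(1/D)$. Since $d_0^j/c=T_j+O(\delta)$, equation (4.4) shows that the first run satisfies

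$$\Phi^j_{k_j'}=\theta_j'-(\nu-\nu')T_j+O(1/D).$$

This quantity is bounded, and each further step adds $1+O(1/D)$ to it. Both assertions follow. □

### 4.2 The final cut

Define $\hat S_\sigma=S_\sigma$ for $\sigma\ne\mathbf 1$, and $\hat S_{\mathbf 1}=S^*$.

**Proposition 4.3.** *If $\theta_j\in I_{\sigma_j}$ for all $j$, then the run ends at $\hat S_\sigma$, and it does so by time $CD$.*

*Proof.* For $\sigma\ne\mathbf 1$, combine Proposition 4.1, Lemma 3.1 and Proposition 2.1. For $\sigma=\mathbf 1$, it suffices to show that some iterate separates $S^*$ by time $CD$.

Let $k_*$ be the first index with $t_{k_*}\ge T_r+1$. Let $l\in(k_*,\infty]$ be the first later index at which the iterate does not separate $S_{\mathbf 1}$.

*The index $l$ is reached by time $CD$.* If $k_*\le k<l-1$, the sum of $p_{k+1}$ over $S_{\mathbf 1}$ is $\operatorname{cut}(S_{\mathbf 1})$, and its sum over $Z$ is at most $\operatorname{cut}(Z)$. So the mean of the iterate on $Z$, minus its mean on $P'$, grows by at least $\tau_k(\mu'-\mu-C\delta)$. By (4.2) this difference is $O(D)$ up to time $D^2$. Therefore $l<\infty$ and $t_l\le CD$.

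*The sets $Z$ and $\iota Z$ stay apart.* For $k_*\le k<l$, point 4 of Lemma 3.1 and the co-area formulas give $R_k\ge\mu-C\delta$. The same point gives $\operatorname{cut}(Z)-\operatorname{cut}(Z\setminus Y)\le(\mu+C\delta)|Y|$ for $Y\subset Z$. By Lemma 2.2, $\min_Zu_k$ decreases by at most $C\delta t_l=O(1/D)$ in total. One more step changes it by $O(h)$. Arguing symmetrically for $\iota Z$, we get

$$u_k\ge\tfrac14\ \text{ on }Z,\qquad u_k\le-\tfrac14\ \text{ on }\iota Z,\qquad k_*\le k\le l+1.\tag{4.7}$$

*The run is nearly odd.* For $k<l$ we have $q_k\circ\iota=-q_k$. Thus $-u_k\circ\iota$ satisfies (1.3) with the same $\tau_k,R_k,q_k$, up to an error $O(\delta\tau_k)$ caused by the asymmetry of the weights. Point 5 of Properties 1.1 gives

$$\|u_k+u_k\circ\iota\|_2\le C\delta(1+t_k)=O(1/D),\qquad k\le l.$$

*The blocks $P'$ and $Q'$ cross.* We have $u_{l-1}(P')>u_{l-1}(Q')$, and the sum of these values is $O(1/D)$. Hence $u_l(P')\ge-C/D$ and $u_l(Q')\le C/D$. By (4.7), the only way for $u_l$ not to separate $S_{\mathbf 1}$ is that $u_l(P')\le u_l(Q')$. Both values are then $O(1/D)$. If the inequality is strict, $u_l$ separates $S^*$.

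Suppose that equality holds. Both $u_l$ and $u_{l+1}$ place $P$ above $P'\cup Q'$ and $Q$ below it. For $k=l-1$ and $k=l$, step $k$ therefore changes $u(P')-u(Q')$ by $\tau_k(R_kb_k-F)$. Here $F$ does not depend on $k$, and $b_k$ is the mean of $q_k$ on $P'$ minus its mean on $Q'$. The change is negative for $k=l-1$. Since $b_l\le2=b_{l-1}$ and $R_l\le R_{l-1}$, it is also negative for $k=l$. Thus $u_{l+1}$ separates $S^*$. □

We can now state the main result.

**Theorem 4.1** (The time step as a random seed). *Let $r\ge1$ and $M\ge14r$ be integers, and let $\varepsilon\in(0,1)$. There exist a connected graph with $N=4M+10r$ vertices, a nonempty open set $\mathcal O$ of pairs (edge weights, initial datum), and $2^r$ distinct cuts $\hat S_\sigma$, $\sigma\in\{0,1\}^r$, such that the following holds for every pair in $\mathcal O$ and every $\rho$ in (1.4).*

1. *Each $\hat S_\sigma$ is a strictly calibrable bisection. The cut $\hat S_{\mathbf 1}$ is the unique optimal Cheeger cut. Every other $\hat S_\sigma$ has Cheeger ratio more than $N/(12r)$ times the optimum.*
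2. *There are $L,\ell_0>0$ such that, for every $\ell\ge\ell_0$ and every $\sigma$, the interval $[\ell,\ell+L]$ contains a finite union of intervals $W_\sigma$ with*

$$|W_\sigma|\ge(1-\varepsilon)\,L\prod_{j=1}^r\pi_{\sigma_j},\qquad \pi_0=\frac{M}{2M-7r},\quad\pi_1=\frac{M-7r}{2M-7r},$$

*and every run of (1.3) with $1/dt\in W_\sigma$ ends at $\hat S_\sigma$.*

*Proof.* Point 1 follows from Lemma 3.1, since $7n/(40r)>N/(12r)$.

For point 2, take $L=\rho(u_0)$ and $\ell_0=LD^2$. Then $\nu=1/(L\,dt)$ ranges over an interval $K\subset[D^2,\infty)$ of length one. Let $I_0',I_1'$ be obtained from $I_0,I_1$ by removing a length $\beta$ at each end. Fix $\sigma$. For real numbers $\varphi_1,\dots,\varphi_j$ put

$$K_j=\{\nu\in K:\ \varphi_i-\nu T_i\in I'_{\sigma_i}+\mathbb Z\ \text{ for all }i\le j\},\qquad K_0=K.$$

We first bound $|K_j|$, whatever the $\varphi_i$. The $T_i$ are integers, so we may regard $K$ as a circle. The $i$-th condition selects equally spaced arcs of length $|I'_{\sigma_i}|/T_i$. Each of them contains at least $\Lambda|I'_{\sigma_i}|-2$ whole arcs selected by the next condition. Since $\pi_0,\pi_1\ge1/3$,

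$$|K_j|\ge\prod_{i\le j}\Big(\pi_{\sigma_i}-4\beta-\frac2\Lambda\Big)\ge\Big(1-\frac\varepsilon r\Big)^j\prod_{i\le j}\pi_{\sigma_i}>0.\tag{4.8}$$

We now choose the $\varphi_j$ successively, so that every run with $\nu\in K_j$ has $\theta_i\in I_{\sigma_i}$ for $i\le j$. Given $K_{j-1}$, pick one run with parameter $\nu'\in K_{j-1}$, and set $\varphi_j=\theta_j'+\nu'T_j$.

For any run with $\nu\in K_j$, Proposition 4.2 shows that $\theta_j$ lies within $O(1/D)$ of $I'_{\sigma_j}+\mathbb Z$. We also know that $0\le\theta_j\le1+O(1/D)$. For $D$ large this forces $\theta_j\in I_{\sigma_j}$.

Proposition 4.3 and (4.8) now give the claim with $W_\sigma=LK_r$. □

**Remark 4.1.** The lower bounds in point 2 sum to $(1-\varepsilon)L$. So if $1/dt$ is uniform on $[\ell,\ell+L]$, the law of the output is within $\varepsilon$ in total variation of a product law, however large $\ell$ is. Two choices of parameters are of interest.

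- Take $M=14r$ and $\varepsilon=3^{-r}$, so that $N=66r$. A proportion at least $3^{-r}/2$ of the time steps finds the optimum. All but a proportion $2\cdot3^{-r}$ of them lose a factor above 5.
- Take $r=1$, $M$ large and $\varepsilon$ small. About half of the time steps find the optimum, and about half lose a factor above $N/12$.

The next consequence follows by the classical argument for the functions $x\mapsto\operatorname{sign}\sin(\nu x)$.

**Corollary 4.1.** *There is a weighted graph with 66 vertices with the following property. For every $\rho$ in (1.4) and every $m$, there are $m$ initial data such that, for each subset of them, some time step finds the optimal cut from the data in the subset and loses a factor above 5 from the others.*

*Proof.* Take $r=1$, $M=14$, $\varepsilon=1/2$ and the reference weights, which do not depend on $D$. The set $K_1$ is an arc of length at least $1/4$. Hence each $W_\sigma$ contains an interval of length $L/8$.

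For the center $u_0$ of (4.1), $L=\rho(u_0)$ tends to infinity with $D$. Choose $m$ such data, with $L_{i+1}\le L_i/8$. Start with an interval of length $L_1$ lying beyond all their thresholds $\ell_0$. Passing to nested subintervals prescribes the $m$ outcomes one after another. □

The sets of data on which a time step succeeds therefore form a class of infinite VC dimension. Dimension-based guarantees for tuning a parameter on sample instances, such as those of (Gupta & Roughgarden 2017), are thus unavailable for $dt\in(0,1]$.

## 5 Continuous framework

### 5.1 Non-uniqueness of the Cheeger flow

We use the following standard closure property, valid for any $J,H$ as in (1.1).

**Lemma 5.1.** *Let $u^l$ be uniformly Lipschitz on $[0,T]$, with $u^l(0)=u_0$ and $H(u^l)$ bounded away from zero. Suppose that, almost everywhere,*

$$u_t^l=R^l(q^l-\bar q^l)-p^l,\qquad p^l\in\partial J(v^l),\quad q^l\in\partial H(\tilde v^l),$$

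*where $v^l-u^l$, $\tilde v^l-u^l$ and $R^l-R(u^l)$ tend to zero uniformly. Then a subsequence converges uniformly to a solution of (1.2).*

*Proof.* Extract a subsequence along which $u^l\to u$ uniformly and $p^l\rightharpoonup p$, $q^l\rightharpoonup q$ in $L^2$. The equation passes to the limit. For fixed $y$, so does the inequality $J(y)\ge J(v^l)+\langle p^l,y-v^l\rangle$, integrated over any time interval. Letting $y$ range over a countable dense set gives $p\in\partial J(u)$ almost everywhere. The same argument applies to $q$. □

**Corollary 5.1.** *For every pair in the open set of Theorem 4.1, the flow (1.2) with the graph functionals of Section 1.2 has at least $2^r$ solutions. For each $\sigma$, one of them becomes stationary in finite time at a two-valued function separating $\hat S_\sigma$.*

*Proof.* Take runs as in Proposition 4.3 with $dt\to0$, and interpolate them linearly between the times $t_k$. They are stationary from time $CD$ on. By Lemma 2.1 they stay away from the constants. Now apply (4.2) and Lemma 5.1. □

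### 5.2 Regularization of the flow

We turn to $H=\|\cdot\|_\alpha$. The notation below is independent of Sections 3 and 4. Let

$$H^\epsilon(u)=\min_v\Big(H(v)+\frac{\|u-v\|_2^2}{2\epsilon}\Big),\qquad q^\epsilon=\nabla H^\epsilon,\qquad R^\epsilon=J/H^\epsilon.$$

The regularized flow is

$$u_t=R^\epsilon(u)\,(q^\epsilon-\bar q^\epsilon)-p,\qquad p\in\partial J(u).\tag{5.1}$$

Suppose that $J$ vanishes exactly on the constants, and that $u_0$ lies on the sphere $\mathbb S=\{\bar u=0,\ \|u\|_2=1\}$. Then (5.1) has a unique solution $u^\epsilon\in W^{1,2}((0,T),\mathbb R^N)$. This is (Feld et al. 2019, Corollary 2), which rests on (Brézis 1973). Recall also that $q^\epsilon$ is $1/\epsilon$-Lipschitz and that $q^\epsilon(u)\in\partial H(u-\epsilon q^\epsilon(u))$.

We construct $J$ so that one coordinate is driven to zero and then released. After the release it receives infinitely many small pushes of alternating signs, and the regularization parameter decides which push prevails. Alternating perturbations on separated scales are a classical device in examples of non-selection. Here they must come from a convex one-homogeneous functional.

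**Theorem 5.1** (No limit of the regularized flows). *Let $1\le\alpha<2$ and $H=\|\cdot\|_\alpha$ on $\mathbb R^6$. There exist a convex absolutely one-homogeneous $J$ vanishing exactly on the constants, a time $T>0$ and a nonempty open set $\mathcal U\subset\mathbb S$ such that, for every $u_0\in\mathcal U$:*

1. *$u^\epsilon(T)$ has no limit as $\epsilon\to0$;*
2. *the flow (1.2) has at least two Lipschitz solutions on $[0,T]$.*

*Proof.* **The functional.** Write $u=(\zeta+\xi,\zeta-\xi)$ with $\xi,\zeta\in\mathbb R^3$. Let $\xi^*=(\frac12,\frac12,0)$ and $u^*=(\xi^*,-\xi^*)\in\mathbb S$. Choose a smooth, odd, positively 0-homogeneous function $\chi$ on $\mathbb R^3\setminus\{0\}$, equal to 1 near $\xi^*$ and to 0 near $\{\xi_1=0\}$. For $b\in C^2(\mathbb R)$ set

$$F_b(\xi)=\|\xi\|_2-\xi_3\,\chi(\xi)\,b\Big(\frac{\xi_2}{\xi_1}-1\Big)+2|\xi_1|+\max\big(|\xi_2|,\,|\xi_1|+6|\xi_3|\big),$$

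$$J_b(u)=2F_b(\xi)+20\|\zeta-\bar\zeta\|_2 .$$

The first two terms of $F_b$ are even and one-homogeneous, so their Hessians annihilate the radial direction. On tangent planes of the unit sphere, the Hessian of the first term is the identity. Hence there is $b_0>0$ such that their sum is a norm whenever $\|b\|_{C^2}\le b_0$. Then $J_b$ has the required structural properties. We only consider such $b$, and we require $b=0$ on $(-\infty,0]$.

**The local dynamics.** Put $x=\xi_3$, $s=\xi_2/\xi_1-1$ and $\gamma=2/(2-\alpha)\ge2$. We have $J_b(u^*)=3+\sqrt2$ and $H(u^*)\in(1,2]$. On a small closed ball $\mathcal N$ around $u^*$, for all small $\epsilon$,

$$2\le R^\epsilon\le5,\qquad H\le3,\qquad \|\xi\|_2\ge\tfrac12,\qquad \xi_1,\xi_2\ge\tfrac25,\qquad\chi=1.$$

Along a solution, $\bar\zeta=0$. Since $\|q^\epsilon\|_\infty\le1$, in $\mathcal N$ we have

$$\tfrac{d}{dt}\|\zeta\|_2\le5\sqrt3-10<-1\qquad\text{when }\zeta\neq0.\tag{5.2}$$

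Once $\zeta=0$, symmetry gives $\bar q^\epsilon=0$. The subgradients of the maximum in $F_b$ have the form $(\theta,1-\theta,6\theta\varsigma)$, with $\theta\in[0,1]$ and $\varsigma\in\partial|\cdot|(x)$. Moreover $\theta=1$ if $s<0$, and $\theta=0$ if $|x|<s/15$. The equation gives

$$\dot x=R^\epsilon q_3^\epsilon-\frac{x}{\|\xi\|_2}-6\theta\varsigma+b(s),\qquad \dot\xi_2-\dot\xi_1=1+2\theta+o(1),\tag{5.3}$$

where $o(1)$ tends to zero with $\epsilon$ and the radius of $\mathcal N$. As $H^\epsilon$ is convex and even in each coordinate, $xq_3^\epsilon\ge0$ and $|q_3^\epsilon|\le|x|/\epsilon$.

We shrink $\mathcal N$ so that $1\le\dot s\le7$ once $\zeta=0$, for all small $\epsilon$. We also arrange that every $z$ with $0<z\le\max_{\mathcal N}s$ satisfies

$$z^\gamma<z/15,\qquad \tfrac12z^{\gamma-2}-2z^\gamma-(2z)^\gamma>7\gamma z^{\gamma-1}.\tag{5.4}$$

Speeds in $\mathcal N$ are uniformly bounded. So we can fix a small $T$ such that solutions starting near the point of $\mathbb S\cap\mathcal N$ with $\zeta=0$, $x=0$, $s=-T/2$ remain in $\mathcal N$ on $[0,T]$.

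Let $\mathcal U$ be a sufficiently small neighborhood of this point in $\mathbb S$. By (5.2), $\zeta$ vanishes after an arbitrarily short time. After that, while $s<0$ and $x\ne0$, equation (5.3) gives $\frac d{dt}|x|\le-1$. Thus every solution starting in $\mathcal U$ reaches $s=0$ with $\zeta=0$ and $x=0$, and satisfies $s(T)\ge T/3$.

**Finitely many pushes.** Let $s_l=4^{-l}T/12$ for $l\ge1$. Choose smooth nonzero functions $b_l$, supported in $[s_l/2,s_l]$, with $0\le b_l(s)\le |s|^\gamma$ and $\|b_l\|_{C^2}\le2^{-l}b_0$. For amplitudes $a_i\in(0,1]$, set

$$b^{(l)}=\sum_{i\le l}(-1)^ia_ib_i.$$

We claim that, for $b=b^{(l)}$, all sufficiently small $\epsilon$ and all $u_0\in\mathcal U$,

$$(-1)^l\,u_3^\epsilon(T)\ge c_*:=(T/4)^\gamma.\tag{5.5}$$

By the symmetry $(x,b)\mapsto(-x,-b)$ of (5.3), we may assume that $l$ is even.

For $s\le s_l$ we have $b\ge0$. Hence $\dot x\ge-5|x|/\epsilon$ whenever $x<0$. Gronwall's lemma shows that $x\ge0$ for $0\le s\le s_l$.

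For $s\in[s_l/2,s_l]$, either $x\ge s_l/30$ or $\dot x\ge-2x+b(s)$. Integrate from the last time at which the first alternative holds, or over the whole interval if it never holds. At $s=s_l$ we obtain

$$x\ge x_l:=e^{-2T}\min\Big(\frac{s_l}{30},\ \frac{a_l}7\int b_l\Big)>0.$$

This bound does not depend on $\epsilon$ or $u_0$.

Choose $\eta\in(0,s_l)$ with $\eta^\gamma<x_l$, and put $z=s-s_l+\eta$ for $s\ge s_l$. In this range $b$ vanishes unless $s\ge2s_l$, so $|b(s)|\le(2z)^\gamma$.

The function $H$ is $C^1$ near the compact set $\mathcal N\cap\{\zeta=0,\ x\ge\eta^\gamma\}$. On this set $q_3^\epsilon\to(x/H)^{\alpha-1}$ uniformly, and so $R^\epsilon q_3^\epsilon\ge\frac12x^{\alpha-1}$ for small $\epsilon$.

At $s=s_l$ we have $x>z^\gamma$. Suppose that $x=z^\gamma$ at some later first time. By (5.4), $0<x<s/15$ near that time, so $\theta=0$ and the solution is $C^1$ there. Using $\gamma(\alpha-1)=\gamma-2$, we get

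$$\dot x\ge\tfrac12z^{\gamma-2}-2z^\gamma-(2z)^\gamma>7\gamma z^{\gamma-1}\ge\tfrac d{dt}z^\gamma.$$

This is impossible at a first contact. Since $z(T)\ge T/4$, the claim (5.5) follows.

**Infinitely many pushes.** For fixed small $\epsilon$, the map $R^\epsilon(q^\epsilon-\bar q^\epsilon)$ is Lipschitz on $\mathcal N$. Replacing $b$ by $\tilde b$ adds to $J_b$ a function whose $C^1(\mathcal N)$ norm is $O(\|b-\tilde b\|_{C^1})$. By monotonicity of $\partial J_b$ and Gronwall's lemma, $u^\epsilon(T)$ then changes by at most $C_\epsilon\|b-\tilde b\|_{C^1}$, uniformly on $\mathcal U$.

Start with $a_1=1$. Given $a_1,\dots,a_l$, choose $\epsilon_l<1/l$ for which (5.5) holds. Then choose $a_{l+1}\in(0,1]$ such that

$$a_{l+1}\,b_0\max_{i\le l}C_{\epsilon_i}\le c_*/2.$$

Let $b=\sum_i(-1)^ia_ib_i$ and $J=J_b$. Then $\|b\|_{C^2}\le b_0$, and $C_{\epsilon_l}\|b-b^{(l)}\|_{C^1}\le c_*/2$ for every $l$. Consequently

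$$(-1)^lu_3^{\epsilon_l}(T)\ge c_*/2\qquad\text{for all }l\text{ and all }u_0\in\mathcal U.$$

This proves point 1. Lemma 5.1, applied separately to even and to odd $l$, gives point 2. □

## 6 Conclusion

The Cheeger cut schemes considered here need not approximate a single trajectory. On an open set of weights and data, the position of each collision within a time step determines the output, and reducing the step does not remove this dependence. The logarithmic scheme behaves in the same way. For $\ell^\alpha$ denominators with $1\le\alpha<2$ and a general numerator, Moreau-Yosida regularization does not select a trajectory either.

These are worst-case results, and they do not contradict the stability observed on MNIST. We do not know whether the same sensitivity occurs with high probability under random initialization on natural graphs. We also do not know whether the regularized flows can fail to converge when $J$ is a graph total variation.

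## A Proof of Lemma 3.1

It suffices to prove the statements for $\kappa=0$, with strict inequality in point 4 for $X\ne\emptyset,Z$. Continuity then gives them for small $\kappa$, and the mirror statements follow by symmetry. Note that $n\ge33r$. A set that splits a block has cut at least $10N$, so such sets may be ignored below.

**Subsets of a switch.** Every nonempty subset $X$ of a path satisfies

$$\operatorname{cut}(X)>8|X|.\tag{A.1}$$

Indeed, each vertex other than the middle one sends weight at least 10 to a block. If the middle vertex lies in $X$ together with zero, one or two of its path neighbors, these vertices contribute at least $16$, $21$ or $26$, respectively.

Next let $U$ be a state and $Y\subset U$. Put $\psi_i=w(i,(P\cup U)^c)-w(i,P)$. We claim that

$$\operatorname{cut}(P\cup U)-\operatorname{cut}((P\cup U)\setminus Y)=\sum_{i\in Y}\psi_i-w(Y,U\setminus Y)\le6|Y|.\tag{A.2}$$

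For $U^1$ we have $\psi=(-14,-9,6,-9,-14)$, and the bound is immediate. For $U^0$ we have $\psi=(-15,10,-6,10,-15)$. If $x_3\notin Y$, each of $x_2,x_4$ that lies in $Y$ contributes at most $10-5$. If $x_3\in Y$, the middle vertices lying in $Y$ contribute at most $-6$, $4$ or $14$, according to whether there are one, two or three of them. This proves (A.2) and point 1.

**Point 2.** A switch contributes $40$ to $\operatorname{cut}(S_\sigma)$ in state 0, and $16$ in state 1. Writing $|\sigma|=\sum_j\sigma_j$, we find

$$\operatorname{cut}(S_\sigma)=16M+40r-24|\sigma|,\qquad \lambda_\sigma:=\lambda_{S_\sigma}=8-\frac{24|\sigma|}n\in(7,8].$$

Let $X$ be a nonempty proper subset of $S_\sigma$. If $X\cap P=\emptyset$, then $\operatorname{cut}(X)>8|X|$, by (A.1) and because $\operatorname{cut}(P')=(8+g)M$.

If $P\subset X$, then $X$ is obtained from $S_\sigma$ by removing switch vertices and possibly $P'$. No edge joins two switches, or a switch and $P'$, so the effects of these removals add up. By (A.2), removing switch vertices lowers the cut by at most 6 per vertex. Removing $P'$ lowers it by $8-g$ per vertex. For $|\sigma|\le r-1$, both $6$ and $8-g$ are smaller than $\lambda_\sigma$. Hence $\operatorname{cut}(X)>\lambda_\sigma|X|$.

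**Point 3.** We have $\operatorname{cut}(S^*)=2gM+16r<40r$, so the Cheeger ratio of $S^*$ is below 2. A cut separating $P$ from $Q'$, or $Q$ from $P'$, has ratio at least $8M/n>3$. A cut with all blocks on one side has ratio above 8, by (A.1).

Every remaining cut separates $P\cup Q'$ from $Q\cup P'$, and pays $2gM$ between the blocks. Consider an $x$-path. It costs at least 10 unless $x_1,x_5$ are on the side of $P$ and $x_2,x_4$ are on the side of $Q$. In that case it costs 8 if $x_3$ is on the side of $Q$, and 12 otherwise. The $y$-paths are symmetric.

Thus $S^*$ uniquely minimizes the weight among these cuts, and it has the largest possible denominator $n$. It is therefore the unique optimal Cheeger cut. This implies that it is strictly calibrable.

**Point 4.** Here $\mu'=8-g>\lambda_{\mathbf 1}$. Since $\lambda_{\mathbf 1}$ is a weighted average of $\mu$ and $\mu'$, we get $\mu<\mu'<8$. Moreover

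$$\mu=\frac{(8+g)M+16r}{M+5r}>6.$$

Let $X\subset S_{\mathbf 1}$ with $X\ne\emptyset,Z$. If $X\cap P=\emptyset$, then $\operatorname{cut}(X)>8|X|>\mu|X|$, as in point 2. Otherwise $X$ is obtained from $Z$ by removing switch vertices and possibly adding $P'$. The removal lowers the cut by at most $6<\mu$ per vertex, and the addition raises it by $\mu'>\mu$ per vertex. Hence $\operatorname{cut}(X)>\mu|X|$. □
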